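# The Power of M+1 Choices: Load-Oblivious Sampling in Large Heterogeneous Processor Sharing Systems with Exponential Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider many parallel processor sharing servers with Poisson arrivals and exponential job sizes. The servers have at most $M$ different speeds, and the fastest is at most $R$ times as fast as the slowest. The hybrid SQ(2) scheme of Mukhopadhyay and Mazumdar samples two servers per job, with probabilities tuned to the arrival rate. We ask how closely its mean delay can be matched, at all loads at once, by a dispatcher that knows the speeds but samples $d\ge2$ servers from a distribution that depends neither on the state nor on the arrival rate.

In the many-server limit, and in the worst case over speed profiles, the best delay ratio is of order $R^{1/d}$ if $d<M$, of order $R^{1/(2d-2)}$ if $d=M$, and bounded if $d>M$. The constants depend only on $d$. Thus $M+1$ samples are necessary and sufficient for a ratio bounded in $R$. The lower bounds hold even if the choice among the sampled servers uses the arrival rate and all queue lengths. The upper bounds come from explicit schemes, which we analyze without assuming asymptotic independence.

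## I. Introduction

A dispatcher in a large server farm cannot inspect every server when a job arrives. With identical servers it does not need to. The SQ(2) scheme sends each job to the shorter of two random queues. With exponential job sizes and many servers, its mean delay at utilization $\rho$ is of order $\log\frac1{1-\rho}$ in heavy traffic, against $\frac1{1-\rho}$ for random routing [2], [3]. The scheme has no parameters, so one rule serves at every load.

Unequal speeds change this picture. Mukhopadhyay and Mazumdar [1] showed that uniform sampling can make such a system unstable below its capacity. Their hybrid SQ(2) scheme first picks a speed class at random and then runs SQ(2) inside it. It restores the full stability region, and they computed the class probabilities that minimize its delay. They also noted that these probabilities depend on the arrival rate. Choosing classes in proportion to their capacities avoids that dependence, but need not give the best delay.

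Later work has approached the difficulty in two ways. Mukhopadhyay, Karthik and Mazumdar [4] sample servers from every class. They prove maximal stability, and give numerical evidence of good delay when the arrival rate is unavailable. Gardner et al. [5] and Abdul Jaleel et al. [6] study wider families of state-independent sampling rules, and optimize their parameters numerically for a given load. The lower bounds of Gamarnik, Tsitsiklis and Zubeldia [7], [8] concern different goals, namely vanishing queueing delay and stability under unknown speeds. To our knowledge, it was not known how many samples are needed to make up for not knowing the load.

In this paper we answer that question for exponential job sizes and state-independent sampling. Let $P_d(M,R)$ be the best factor within which such a scheme, with $d\geq 2$ samples and no knowledge of the load, can track the tuned hybrid scheme at all loads. It is taken in the many-server limit and in the worst case over systems with at most $M$ speeds and speed ratio at most $R$. We prove that, up to factors depending only on $d$,

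$$
P_d(M,R)\asymp\begin{cases}R^{1/d}, & d<M,\\ R^{1/(2d-2)}, & d=M,\\ 1, & d>M.\end{cases}
$$

For $M=1$ this recovers the power of two choices. With two or more speeds, no two-sample scheme of this kind can avoid losing a factor of order $\sqrt R$. Our schemes attain that order with two samples, and a constant with $M+1$. By comparison, the proportional bias of [1] and both schemes of [4] lose a factor of order at least $R$, already with two speeds (Section IV).

The threshold $M+1$ has a simple explanation. Each class may be the right destination for almost all jobs at some load, so each must almost always be sampled. That uses up $M$ samples. Near saturation a class must also be sampled twice with appreciable probability, and one spare sample, rotated among the classes, provides this.

Several ingredients have precedents. Our hard systems have geometrically decreasing speeds and rapidly increasing class capacities. Instances of this shape are used by Alemán Espinosa et al. [9] to bound the price of reserving $k$ machines per job in stochastic load balancing. Taking a second sample only occasionally is the $(1+\beta)$-choice idea [10]. For identical servers, the dependence of heavy-traffic delay on the mean number of samples is studied in [11]. The quadratic factor in our assignment rule is suggested by Naor's socially optimal threshold [12].

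Section II describes the model and the schemes. Section III proves the lower and upper bounds, with the two longer proofs deferred to the Appendix. Section IV gives examples, and Section V concludes.

## II. System Model

There are $N$ processor sharing servers. A fraction $\gamma_j>0$ of them form class $j$ and have speed $C_j$, where $C_1>C_2>\cdots$. We call $(\gamma_j,C_j)_j$ the *profile*. The $\gamma_j$ are rational, and $N$ runs through the values that make every $N\gamma_j$ an integer. Class $j$ has capacity $W_j=\gamma_jC_j$, and $W=\sum_jW_j$.

Jobs arrive as a Poisson process of rate $N\lambda$, with $0<\lambda<W$. Their sizes are independent and exponential with mean one. Let $Q_i$ be the number of jobs at server $i$.

An *oblivious $d$-sample scheme* consists, for each $N$, of two rules. Both may depend on the profile, but not on $\lambda$.

- The *sampling rule* is the law of a nonempty random set $S$ of servers with $\mathbb E|S|\le d$. Each job receives a fresh copy of $S$, independent of everything else.
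- The *assignment rule* sends the job to a member of $S$. It is a possibly randomized function of $S$ and the current queue lengths.

Let $L_N(\lambda)$ be the stationary mean number of jobs per server, with $L_N(\lambda)=\infty$ if there is no stationary distribution. By Little's law the mean sojourn time is $L_N(\lambda)/\lambda$.

Logarithms are natural. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

### A. Scheme 1: The tuned hybrid SQ(2) scheme

Our benchmark is the scheme of [1], with its class probabilities optimized for $\lambda$. As $N\to\infty$, its mean number of jobs per server is [1, Sec. III-C]

$$
H(\lambda)=\min\Big\{\sum_j\gamma_jh(\rho_j):\ \sum_jW_j\rho_j=\lambda,\ 0\le\rho_j<1\Big\},\qquad h(\rho)=\sum_{k\ge1}\rho^{2^k-1}.\tag{1}
$$

We use the following facts:

$$
\rho\le h(\rho)\le\frac{\rho}{1-\rho},\qquad \log\frac1{1-\rho}\le2h(\rho),\qquad \lim_{\varepsilon\to0}\frac{h(1-\varepsilon)}{\log(1/\varepsilon)}=\frac1{\log2}.\tag{2}
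$$

The second follows by splitting $\sum_n\rho^n/n$ into the blocks $2^k-1\le n<2^{k+1}-1$. The third is the heavy-traffic limit of [3].

The *ratio* of an oblivious scheme on a profile is

$$
\sup_{0<\lambda<W}\ \limsup_{N\to\infty}\frac{L_N(\lambda)}{H(\lambda)}.
$$

For each profile, take the infimum of the ratio over oblivious $d$-sample schemes. The supremum of this quantity over profiles with at most $M$ speeds and speed ratio at most $R$ is $P_d(M,R)$.

### B. Scheme 2: Sampling with spare draws

Partition the classes into $m$ *groups*. Group $g$ contains a fraction $\Gamma_g$ of the servers, has capacity $w_g=\sum_{j\in g}W_j$, and has mean speed $c_g=w_g/\Gamma_g$. A *draw* from $g$ is a server of $g$ chosen with probability proportional to its speed. Draws are independent, with replacement.

Fix $\beta\in(0,1]$ such that $\beta m$ is an integer. Each job makes one draw from every group. It also makes a second draw from each of $\beta m$ distinct groups, chosen uniformly at random.

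A server of group $g$ holding $n-1$ jobs offers the *slot* $(g,n)$. The *index* of this slot is

$$
\varphi(g,n)=\frac{\psi(n)}{c_g},\qquad \psi(n)=n^2e^{\beta n/64}.\tag{3}
$$

Slots are ordered by increasing index, with ties broken by a fixed order of the groups. The job joins the drawn server that offers the earliest slot. If two draws offer that slot, the first draw is taken. Note that $\psi$ is increasing and log-concave, and that $\psi(n+1)\le5\psi(n)$.

### C. Scheme 3: Sampling with a borrowed draw

This scheme makes exactly $m\ge2$ draws. Fix $0<p\le1/28$ and two distinct groups $z,y$ such that

$$
w_z\le w_y,\qquad\text{and no server of $z$ has speed above } c_y/p^2.\tag{4}
$$

With probability $1-p$, a job makes one draw from every group. With probability $p$, its draw from $z$ is replaced by a second draw from one of the other $m-1$ groups, chosen uniformly. The assignment rule is that of Scheme 2, with $\beta=p/(m-1)$.

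A group is *regular* unless it is the group $z$ of Scheme 3. In both schemes, a regular group is drawn twice with probability $\beta$ and once otherwise. Terms referring to $z$ are absent under Scheme 2.

## III. Analysis

We first bound the ratio of every oblivious scheme from below. We then analyze Schemes 2 and 3, and combine the results in Section III-C.

### A. A lower bound for all oblivious schemes

A class that is rarely idle, and is not sampled much faster than it works, must hold long queues.

**Lemma 1.** Consider a stationary system and a class $j$. Let $d_j$ be the expected number of class $j$ servers in $S$. Suppose that $\lambda d_j/W_j\le a$, and that the average idle probability in the class is at most $\varepsilon$. If $0<\delta<1$ and $2\varepsilon\le\delta^2$, the average mean queue length $\bar Q$ of the class satisfies

$$
\bar Q\,\log\big((1+\delta)(a+\varepsilon)\big)\ge(1-\delta)^2\log\frac{\delta^2}{2\varepsilon}.
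$$

*Proof.* For a server $i$ of the class, put $a_i=N\lambda\,\mathbb P(i\in S)/C_j$ and $\varepsilon_i=\mathbb P(Q_i=0)$. The average of the $a_i$ is at most $a$. Since $S$ is independent of the state, balance across a level gives

$$
\mathbb P(Q_i=n+1)\le a_i\,\mathbb P(Q_i=n).
$$

Hence $\varepsilon_i>0$ and $a_i+\varepsilon_i\ge1$. Put $b_i=(1+\delta)(a_i+\varepsilon_i)>1$. The same inequality gives

$$
\mathbb E\,b_i^{-Q_i}\le\varepsilon_i+(1+\delta)^{-1}\mathbb E\,b_i^{-Q_i},
$$

so $\mathbb E\,b_i^{-Q_i}\le2\varepsilon_i/\delta$.

At least a fraction $1-\delta$ of the servers have $\varepsilon_i\le\varepsilon/\delta$. For these, Jensen's inequality gives $\mathbb EQ_i\cdot\log b_i\ge\log(\delta^2/(2\varepsilon))$. By the Cauchy–Schwarz inequality, $\bar Q$ times the average of $\log b_i$ is at least $(1-\delta)^2\log(\delta^2/(2\varepsilon))$. Concavity of the logarithm completes the proof. ∎

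**Proposition 1.** Let $d\ge1$ and $0<P<\infty$.

i) If $P_d(M,R)\le P$, then for every integer $1\le k\le M$ and every $q>1$ with $q^{k-1}\le R$,

$$
d\ge(k-1)\Big(1-\frac Pq\Big)+2^{1/P}.\tag{5}
$$

ii) If $P_d(M,R)\le P$ for all $R$, then $d\ge M\,2^{1/P}$.

Both statements remain true if assignment rules may depend on $\lambda$.

*Proof.* By continuity in $P$, we may assume that the hypotheses hold with strict inequality. Fix $0<\delta<1$, $0<\varepsilon\le\delta^2/4$ and $\eta>0$ with $\eta^2\le\varepsilon/2$. Take the $k$ speeds $C_j=q^{k-j}$, with fractions chosen so that

$$
W_1+\dots+W_{j-1}\le\eta^2W_j\quad\text{for all } j.
$$

Take a scheme with ratio below $P$ on this profile. Fix $N$ so large that $L_N\le PH$ at each of the $2k$ loads $\eta W_j$ and $(1-\varepsilon)W_j$. The law of $S$ is the same at all of them.

i) Let $j<k$, and let $m_j$ be the probability that $S$ contains no server of class $j$. At load $\lambda=\eta W_j$, the faster classes can serve at most a fraction $\eta$ of the jobs. Thus at least a fraction $m_j-\eta$ is served at speed at most $C_j/q$. Counting busy servers gives

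$$
(m_j-\eta)\frac{\lambda q}{C_j}\le L_N(\lambda)\le P\gamma_jh(\eta)\le\frac{P\lambda}{(1-\eta)C_j}.
$$

Since $d_j\ge1-m_j$ and $\sum_jd_j\le d$, it follows that

$$
d_k\le D_\eta:=d-(k-1)\Big(1-\eta-\frac{P}{(1-\eta)q}\Big).
$$

Now let $\lambda=(1-\varepsilon)W_k$. The average idle probability in class $k$ is at most $\varepsilon+\eta^2\le2\varepsilon$. Its average mean queue length is at most $PH(\lambda)/\gamma_k\le Ph(1-\varepsilon)$. Lemma 1 yields

$$
Ph(1-\varepsilon)\log\big((1+\delta)(D_\eta+2\varepsilon)\big)\ge(1-\delta)^2\log\frac{\delta^2}{4\varepsilon}.\tag{6}
$$

Let $\eta$, $\varepsilon$ and $\delta$ tend to zero, in that order. By (2) we obtain $P\log D_0\ge\log2$, which is (5).

ii) Take $k=M$, and take $q$ so large that $Ph(1-\varepsilon)/q\le\varepsilon/2$. Some class $j$ has $d_j\le d/M$. At load $(1-\varepsilon)W_j$, the throughput of the slower classes, divided by $N$, is at most

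$$
\frac{C_j}{q}L_N\le\frac{C_j}{q}P\gamma_jh(1-\varepsilon)\le\frac{\varepsilon}{2}W_j.
$$

So the average idle probability in class $j$ is at most $2\varepsilon$. Hence (6) holds with $d/M$ in place of $D_\eta$, and the same limits finish the proof. ∎

**Remark 1.** No symmetry among servers of equal speed was assumed. Proposition 1 therefore applies to every static querying rule of [6], provided the same querying rule is used at all loads.

### B. Schemes 2 and 3

#### 1) Mean field analysis

Let $D_g$ be the number of draws that a job makes from group $g$, and put

$$
F(u_1,\dots,u_m)=\mathbb E\prod_gu_g^{D_g}.
$$

For each $g$ we can write $F=F_{g,0}+F_{g,1}u_g+F_{g,2}u_g^2$. The coefficients are nondecreasing polynomials in the other variables.

A *cut* is a finite initial segment of the slot order. We describe it by $K=(K_g)_g$, where $K_g$ is the number of its slots that belong to group $g$. The slots of index at most $t$ form a cut, denoted by $K(t)$.

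Given tail sequences $x_g(n)$ with $x_g(0)=1$, write $F[K]=F(x_1(K_1),\dots,x_m(K_m))$. Let $F_{g,i}(n)$ be the coefficient $F_{g,i}$ evaluated in the same way, at the cut whose last slot is $(g,n)$. Define

$$
\alpha_g(n)=\frac{\lambda}{w_g}\Big[F_{g,1}(n)+F_{g,2}(n)\big(x_g(n-1)+x_g(n)\big)\Big].\tag{7}
$$

Both $F_{g,i}(n)$ and $\alpha_g(n)$ are nonincreasing in $n$.

**Proposition 2.** Under Schemes 2 and 3, the system has a stationary distribution for every $N$ and every $\lambda<W$. Moreover, there are probability distributions $\pi_g$ on $\mathbb Z_+$, with tails $x_g(n)=\sum_{k\ge n}\pi_g(k)$, such that

$$
\pi_g(n)=\alpha_g(n)\,\pi_g(n-1)\quad\text{for all } n\ge1,\tag{8}
$$

$$
\sum_gw_gx_g(K_g+1)=\lambda F[K]\quad\text{for every cut } K,\tag{9}
$$

$$
\lim_{N\to\infty}L_N(\lambda)=L:=\sum_g\Gamma_g\sum_{n\ge1}n\,\pi_g(n).\tag{10}
$$

*Proof.* See Appendix A. ∎

Put $\rho_g=x_g(1)$. The empty cut gives $\sum_gw_g\rho_g=\lambda$. Equation (8) forces $\pi_g(0)>0$, and induction along the slot order then shows that every $\pi_g(n)$ is positive.

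We call $w_g\pi_g(n)$ the *flow* of slot $(g,n)$, and $\Gamma_gn\pi_g(n)$ its *cost*. Thus $L$ is the sum of all costs, and the cost of a slot is at most its flow times its index. By (9), the total flow of the slots beyond a cut $K$ is $\lambda F[K]$.

The next lemma shows that one regular group with short queues controls the tails of all groups.

**Lemma 2.** Fix a group $g$ and omit its subscript.

i) The ratio $x(n+1)/x(n)$ is nonincreasing. In particular, $x(n)\le\rho^n$.

ii) The total flow of the slots after $(g,n)$ is at most $w\alpha(n)\big(x(n)+2p\mathbf 1_{\{g=z\}}\big)$.

iii) If $g$ is regular, then $x(n+1)\le\rho\,x(n)\big(1-\beta+\beta x(n)\big)$.

iv) Suppose that $g$ is regular and $x(k)\le1/2$. Then

$$
x(n)\lesssim x(k)\big(\psi(k)/\psi(n)\big)^2\quad\text{for } n\ge k.
$$

Moreover, for $t\ge\varphi(g,k)$, the total flow of all slots of index above $t$ is $\lesssim w\,x(k)\big(\varphi(g,k)/t\big)^2$.

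*Proof.* i) By (8), $x(n)/\pi(n)=1+\alpha(n+1)+\alpha(n+1)\alpha(n+2)+\cdots$, which is nonincreasing in $n$.

ii) The flow equals $\lambda\big(F_0(n)+F_1(n)x(n)+F_2(n)x(n)^2\big)$. For a regular group, $F_0=0$. For $z$, we have $F_0\le\frac p{1-p}F_1\le2pF_1$. Now use (7).

iii) For $i=1,2$, let $Z_i\ge1$ be an integer random variable with $\mathbb P(Z_i>n)=x(n)^i$. Put $B_i=\mathbb EF_i(Z_i)$. Summing (8), and using that $F_i(\cdot)$ is nonincreasing, gives

$$
wx(n+1)=\lambda\sum_{i=1}^2\mathbb E\big[F_i(Z_i);Z_i>n\big]\le\lambda\big(B_1x(n)+B_2x(n)^2\big).
$$

There is equality at $n=0$, so $w\rho=\lambda(B_1+B_2)$.

In both schemes, the vector of draw counts of the other groups is stochastically smaller given $D_g=2$ than given $D_g=1$. Hence $(1-\beta)F_2\ge\beta F_1$, which also holds trivially when $\beta=1$. Since $Z_2$ is stochastically smaller than $Z_1$, we get $(1-\beta)B_2\ge\beta B_1$. Thus $B_2\ge\beta(B_1+B_2)$, and the claim follows.

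iv) For $n\ge k$, parts i) and iii) give

$$
\frac{x(n+1)}{x(n)}\le\min\{2^{-1/k},\,1-\beta/2\}\le2^{-1/(2k)}e^{-\beta/4}.
$$

Therefore $x(n)\lesssim x(k)(k/n)^4e^{-\beta(n-k)/4}$, which implies the first claim.

Next take $n=K_g(t)\ge k$, so that $t\le5\varphi(g,n)$. By (8) and the monotonicity of $\alpha$,

$$
\alpha(n)(1-x(n))\le\sum_{i=1}^n\pi(i)\le1.
$$

Hence $\alpha(n)\le2$. All slots of index above $t$ come after $(g,n)$, so part ii) gives the second claim. ∎

#### 2) Mean delay

We compare $L$ with a convex program. Define

$$
\ell(\sigma)=\frac1\beta\log\Big(1+\frac{\beta\sigma}{1-\sigma}\Big),\qquad J(\boldsymbol\sigma)=\sum_g\big[\Gamma_g\ell(\sigma_g)+\tau_gw_g\sigma_g\big],
$$

where $\tau_z=p/c_y$ and $\tau_g=0$ for regular groups. The linear term accounts for jobs that lose their draw from $z$. Let $J^*$ be the infimum of $J$ over $\boldsymbol\sigma\in[0,1)^m$ with $\sum_gw_g\sigma_g=\lambda$.

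**Proposition 3.** For every $\lambda<W$, we have $L\lesssim J^*$ under Scheme 2 and $L\lesssim mJ^*$ under Scheme 3.

*Proof.* See Appendix B. ∎

**Proposition 4.** Suppose that speeds within each group differ by a factor of at most $r$. Then the ratio of Scheme 2 is $\lesssim\max\{r,1/\beta\}$, and the ratio of Scheme 3 is $\lesssim m\max\{r,m/p\}$.

*Proof.* It suffices to show that $J^*\le3\max\{r,1/\beta\}H(\lambda)$. Let $(\rho_j^*)$ attain the minimum in (1), and put

$$
\sigma_g=\frac1{w_g}\sum_{j\in g}W_j\rho_j^*,\qquad\bar\rho_g=\frac1{\Gamma_g}\sum_{j\in g}\gamma_j\rho_j^*.
$$

Then $\boldsymbol\sigma$ is feasible, and $\frac{\sigma_g}{1-\sigma_g}\le r\frac{\bar\rho_g}{1-\bar\rho_g}$. We apply the inequality $\log(1+bu)\le\max\{1,b\}\log(1+u)$, then convexity, then (2):

$$
\Gamma_g\ell(\sigma_g)\le\max\{r,1/\beta\}\,\Gamma_g\log\frac1{1-\bar\rho_g}\le2\max\{r,1/\beta\}\sum_{j\in g}\gamma_jh(\rho_j^*).
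$$

Under Scheme 3, condition (4) also gives $\tau_zw_z\sigma_z\le p^{-1}\sum_{j\in z}\gamma_j\rho_j^*\le H(\lambda)/\beta$. ∎

### C. The price of not knowing the load

**Theorem 1.** In the model of Section II there is an absolute constant $A\ge1$ such that the following hold for all integers $d\ge2$, $M\ge1$ and all $R>1$.

i) If $d<M$, then
$$\frac1d\,R^{1/d}\le P_d(M,R)\le Ad^2R^{1/d}.$$

ii) If $d=M$, then
$$\sqrt{\frac{\log2}{d-1}}\;R^{1/(2d-2)}\le P_d(M,R)\le Ad^2R^{1/(2d-2)}.$$

iii) If $d>M$, then
$$\frac{\log2}{\log(d/M)}\le\sup_RP_d(M,R)\le A\max\Big\{1,\frac M{d-M}\Big\}.$$

iv) In all cases, $\dfrac{\log 2}{\log d}\le P_d(M,R)\le AR^{1/\lfloor d/2\rfloor}$.

The upper bounds are attained by schemes that always sample at most $d$ servers and observe only those servers.

*Proof.* For the lower bounds in i) and ii), use (5) with $q=R^{1/(k-1)}$.

- Taking $k=d+1$ gives $dP/q\ge2^{1/P}\ge1$, which proves i).
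- Taking $k=d$ gives $(d-1)P/q\ge2^{1/P}-1\ge(\log2)/P$, which proves ii).

The lower bound in iv) is (5) with $k=1$, and that in iii) is Proposition 1.ii).

For the upper bounds we apply Proposition 4.

i) Put $r=R^{1/d}$. Divide $[C_1/R,C_1]$ into $d$ consecutive intervals of ratio $r$, and group the classes by interval. If there are $m<d$ nonempty groups, use Scheme 2 with $\beta=1/m$. Otherwise use Scheme 3 with $p=1/(28r)$. Take $z$ and $y$ to be the two fastest groups, labelled so that $w_z\le w_y$. Condition (4) holds because $C_1/c_y\le r^2$.

ii) Make each class a group. If there are $m<d$ classes, use Scheme 2 with $\beta=1/m$. Otherwise some two adjacent speeds have ratio at most $q=R^{1/(d-1)}$. Label these classes $z,y$ with $w_z\le w_y$, and use Scheme 3 with $p=1/(28\sqrt q)$.

iii) Make each of the $m\le M$ classes a group, and use Scheme 2 with $\beta=\min\{1,(d-m)/m\}$.

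iv) Group the classes into at most $\lfloor d/2\rfloor$ intervals of ratio $R^{1/\lfloor d/2\rfloor}$, and use Scheme 2 with $\beta=1$. ∎

**Remark 2.** Since $\log(d/M)\le(d-M)/M$, part iii) is tight up to an absolute constant for $M<d\le2M$. In the worst case over $R$, the ratio is of order $M$ with $M+1$ samples, and of order one with $2M$ samples.

**Remark 3.** For $R\ge2$, the least $d$ with $P_d(M,R)\le2A$ is of order $\min\{M,\log R\}$. By iii) and iv), $d=2\min\{M,\lceil\log_2R\rceil\}$ suffices. Conversely, apply (5) with $q=4A$ and $k=\min\{M,1+\lfloor\log R/\log(4A)\rfloor\}$. This gives $d\ge k/2$.

## IV. Examples and Numerical Values

We first examine the earlier schemes that do not use $\lambda$. Take two classes with speeds $R$ and $1$, with $W_1\le\eta W_2$ for a small $\eta$, and let $\lambda=W_1/2$. Then $H(\lambda)\le2\lambda/R$. A scheme that sends a fraction $f$ of the jobs to slow servers has $L_N\ge f\lambda$, so its ratio is at least $fR/2$.

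The proportional bias of [1] has $f\ge1-\eta$.

Both schemes of [4] choose a slow server whenever all $d_1$ sampled fast servers are busy and a sampled slow server is idle. If the fast servers have utilization at most $1/4$, then $f\ge1/2$. Otherwise Jensen's inequality shows that this event has probability at least $4^{-d_1}-\eta-o(1)$ as $N\to\infty$.

For fixed sample sizes, all three schemes therefore have worst-case ratio $\Omega(R)$. On every two-speed profile, Scheme 3 achieves $O(\sqrt R)$ with two samples, and Scheme 2 achieves $O(1)$ with three.

Table I lists lower bounds obtained by solving (5) for $P$, with $k=M$ and $q=R^{1/(M-1)}$, and rounding down. It shows that the loss is already substantial at moderate speed ratios.

**Table I.** Lower bounds on $P_d(M,R)$.

| | $R=10$ | $R=100$ | $R=1000$ |
|---|---|---|---|
| $d=M=2$ | 2.8 | 8.4 | 26 |
| $d=M=3$ | 1.2 | 2.0 | 3.4 |

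## V. Conclusion

For exponential job sizes and state-independent sampling, we determined how much delay is lost in the worst case, relative to the tuned hybrid SQ(2) scheme, by not knowing the arrival rate. With at most $M$ samples the loss is a power of the speed ratio, and we found the exponent for every $d\ge2$. With $M+1$ samples it is bounded in the speed ratio.

We did not optimize the constant $A$, and the dependence on $d$ in parts i) and ii) of Theorem 1 is not settled. The lower bounds do not cover dispatchers that adapt their sampling to past observations. Extending the upper bounds to general job sizes remains open.

## Appendix

### A. Proof of Proposition 2

*Stability.* Without looking at the queues, one can select one of a job's draws so that every server is selected with probability proportional to its speed. Under Scheme 2, select the first draw of group $g$ with probability $w_g/W$. Under Scheme 3, select the draw from $z$, when present, with probability $w_z/((1-p)W)$. This is at most one because $w_z\le W/2$. If that draw is absent or not selected, select the first draw of a regular group $g$ with probability proportional to $w_g$. In particular,

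$$
F(u)\le\sum_gw_gu_g/W\quad\text{on }[0,1]^m.\tag{11}
$$

For a server $i$ of speed $C_{(i)}$ in group $g$, put $f_i(n)=\log\big(\varphi(g,n)\max_{g'}c_{g'}\big)>0$. Let $V=\sum_i\sum_{n=1}^{Q_i}f_i(n)$. The scheme chooses an index no larger than that of the selected draw. So the drift of $V$ is at most

$$
\sum_iC_{(i)}\Big[\frac\lambda Wf_i(Q_i+1)-f_i(Q_i)\mathbf 1_{\{Q_i\ge1\}}\Big].
$$

Each $f_i$ tends to infinity and has bounded increments. The drift therefore tends to $-\infty$ as $\sum_iQ_i\to\infty$, and Foster's criterion applies.

*Uniform tails.* Let $U_j(n)$ be the stationary fraction of class $j$ servers with at least $n$ jobs, and put $X_g(n)=\sum_{j\in g}W_jU_j(n)/w_g$. Fix a cut $K$, and let $g(i)$ be the group of server $i$. The quantity $\sum_i(Q_i-K_{g(i)})^+$ moves by unit steps at bounded rates. Equating its mean upward and downward rates gives

$$
\sum_gw_g\,\mathbb EX_g(K_g+1)=\lambda\,\mathbb EF\big(X_1(K_1),\dots,X_m(K_m)\big).\tag{12}
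$$

Put $Y(t)=\sum_gw_g\mathbb EX_g(K_g(t))$. For $t\ge\max_g\varphi(g,1)$, we have $K_g(5t)\ge K_g(t)+1$ for all $g$. So (11) and (12) give $Y(5t)\le(\lambda/W)Y(t)$. Since $K_g(t)=O(\log t)$, the means $\mathbb EU_j(n)$ decay geometrically in $n$, uniformly in $N$.

*A fixed point.* Start the system empty, and let $U_j(t,n)$ be the tail fractions at time $t$. At a state $u$, the drift of coordinate $(j,n)$, for $j\in g$ and $n\ge1$, is exactly

$$
C_j\Big[\alpha_g(n)\big(u_j(n-1)-u_j(n)\big)-\big(u_j(n)-u_j(n+1)\big)\Big].\tag{13}
$$

Here $\alpha_g$ is given by (7) with $x_g=\sum_{j\in g}W_ju_j/w_g$.

Each coordinate of (13) is a polynomial whose degree, coefficients and number of variables are bounded uniformly in $n$. After truncating its arguments to $[0,1]$, the drift is globally Lipschitz in the supremum norm. Let $u(t)$ solve the corresponding differential equation from the empty state.

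The process makes jumps of size $O(1/N)$ at total rate $O(N)$. On a bounded time interval, the supremum of the $\ell^2$ norm of its martingale part therefore has second moment $O(1/N)$. Gronwall's inequality gives $U_j(t,n)\to u_j(t,n)$ in $L^1$. This is the usual argument for density dependent processes [13].

Now couple two copies of the system with the same arrivals, draws and potential departures. If $Q\le Q'$ coordinatewise, this order is preserved. Indeed, suppose a job joins server $i$ in the first copy and $Q_i=Q_i'$. In the second copy, $i$ offers the same slot and no competitor offers an earlier slot than it did in the first. So the job joins $i$ there too. Departures clearly preserve the order.

Hence the process started empty increases stochastically in $t$, and is dominated by the stationary process. It follows that $u_j(t,n)$ increases to a limit $u_j(n)$, and that

$$
\mathbb E\big(u_j(n)-U_j(n)\big)^+\to0\quad\text{as }N\to\infty.\tag{14}
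$$

By (14), $u_j(n)$ decays geometrically. Each coordinate of (13) involves finitely many variables, so it vanishes at this limit.

All classes in a group now satisfy the same recursion (8). They therefore share one distribution $\pi_g$, and $u_j=x_g$ for $j\in g$. By (7) and (8), $w_g\pi_g(n)$ is $\lambda$ times the decrease of $F[K]$ when slot $(g,n)$ is added to the cut. By (11), $F[K]\to0$ as the cut grows. Summing over the slots beyond a cut gives (9).

*Convergence.* We show by induction on the cut $K$ that $U_j(K_g)\to x_g(K_g)$ in $L^1$ for all $g$ and all $j\in g$. This is trivial for the empty cut. If it holds for $K$, then (9) and (12) give

$$
\sum_g\sum_{j\in g}W_j\,\mathbb E\big[U_j(K_g+1)-x_g(K_g+1)\big]\to0.
$$

Together with (14), this implies $U_j(K_g+1)\to x_g(K_g+1)$ in $L^1$ for every class. The next cut increases one coordinate of $K$ by one, so the induction continues. The uniform geometric tails now give (10). ∎

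### B. Proof of Proposition 3

We find the group $v$ with the smallest marginal cost $\theta$. Slots of index $O(\theta)$ are paid for by convex duality. The remaining slots are controlled through $v$, using Lemma 2.

*Preliminaries.* Write $\ell=\ell(\sigma)$ and $\omega=\sigma/(1-\sigma)$. Then $\omega=\int_0^\ell e^{\beta u}du$, and

$$
\ell'(\sigma)=\frac1{(1-\sigma)(1-(1-\beta)\sigma)}=(1+\omega)^2e^{-\beta\ell}.
$$

So $\ell$ is strictly convex and $\ell(\sigma)\ge\sigma$. We have $\omega\le\ell e^{\beta\ell}$, and $1+\omega\ge\max\{1,\ell/4\}e^{3\beta\ell/4}$. Consequently,

$$
\tfrac1{25}(1+\ell)^2e^{\beta\ell/2}\le\ell'(\sigma)\le(1+\ell)^2e^{\beta\ell}.\tag{15}
$$

*Step 1: The marginal group.* Let

$$
\theta=\min_g\big\{\ell'(\rho_g)/c_g+\tau_g\big\},
$$

and let $v$ attain the minimum. For each $g$, let $\sigma_g$ minimize $\Gamma_g\ell(\sigma)+(\tau_g-\theta)w_g\sigma$ over $[0,1)$. Then $\sigma_g\le\rho_g$ and $\sigma_v=\rho_v$. Also, $c_g\theta=\ell'(\sigma_g)+\tau_gc_g$ whenever $\sigma_g>0$.

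Every feasible $\boldsymbol\sigma'$ satisfies $J(\boldsymbol\sigma')-\theta\lambda\ge J(\boldsymbol\sigma)-\theta\sum_gw_g\sigma_g$. Since $\lambda=\sum_gw_g\rho_g$, we obtain

$$
J(\boldsymbol\sigma)+\theta\sum_gw_g(\rho_g-\sigma_g)\le J^*.\tag{16}
$$

All terms on the left are nonnegative.

From now on $\rho,x,\pi,\alpha$ refer to group $v$, and $\omega=\rho/(1-\rho)$, $\ell=\ell(\rho)$. Let $n_0\ge1$ be the least integer with

$$
\sum_{i=0}^{n_0-1}(1+\beta)^i\ge\omega.\tag{17}
$$

Then $n_0=\lceil\beta\ell/\log(1+\beta)\rceil\le1+2\ell$. Hence $\rho n_0\le3\ell$, and (16) gives

$$
\Gamma_v\rho\,n_0\le3J^*.\tag{18}
$$

Put $s=\varphi(v,4n_0)$. By (3) and (15),

$$
c_vs\lesssim n_0^2e^{\beta\ell/8},\qquad n_0^2e^{\beta\ell/2}\lesssim c_v\theta.
$$

We can therefore fix an absolute constant $A_1\ge1$ such that $t_0:=A_1\theta\ge5s$. The same estimates give

$$
w_v\rho\Big(\beta+\frac1{n_0}\Big)\frac{s^2}{t_0}\lesssim\Gamma_v\rho\,n_0(1+\beta n_0)e^{-\beta\ell/4}\lesssim J^*.\tag{19}
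$$

*Step 2: Slots of index at most $t_0$.* In group $g$ their cost is at most $\Gamma_g\rho_gk$, where $k=K_g(t_0)$. We may assume $k\ge1$. Since $k\le\psi(k)\le c_gt_0$,

$$
\Gamma_g(\rho_g-\sigma_g)k\le A_1\theta\,w_g(\rho_g-\sigma_g).
$$

If $\sigma_g>0$, then $k^2e^{\beta k/64}\le A_1\big(\ell'(\sigma_g)+\tau_gc_g\big)$. Either $k\le64\ell(\sigma_g)$, or (15) gives $k^2\lesssim(1+\ell(\sigma_g))^2+\tau_gc_g$. In both cases $k\lesssim1+\ell(\sigma_g)+\tau_gc_g$, and therefore

$$
\Gamma_g\sigma_gk\lesssim\Gamma_g\ell(\sigma_g)+\tau_gw_g\sigma_g.
$$

Summing over $g$ and using (16), we find that these slots cost $\lesssim J^*$ in total.

*Step 3: Overflow from group $v$.* Let $\Phi(n)$ be the total flow of the slots that come after $(v,n)$ and belong to other groups. It is nonincreasing in $n$.

By (8),

$$
\omega=\sum_{i\ge1}\alpha(1)\cdots\alpha(i)\ge\sum_{i=1}^{n_0}\alpha(n_0)^i.
$$

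Comparing with (17), we get $\alpha(k)\le1+\beta$ for $k\ge n_0$. For such $k$ we also have $\alpha(k)\le\min\{2,\omega\}\le3\rho$.

Subtract the flow $w_vx(k+1)$ of $v$'s own slots from the bound in Lemma 2.ii). For $k\ge n_0$ this gives

$$
\Phi(k)\le w_v\big[\beta x(k)+\pi(k)+6p\rho\mathbf 1_{\{v=z\}}\big].
$$

For $n\ge4n_0$, average over $n-3n_0\le k\le n$ to obtain

$$
\Phi(n)\le w_v\Big[\Big(\beta+\frac1{3n_0+1}\Big)x(n-3n_0)+6p\rho\mathbf 1_{\{v=z\}}\Big].\tag{20}
$$

If $v=z$, then $\beta\le p\le1/28$. So for $n\ge4n_0$,

$$
\Phi(n)\le w_z\Big[\frac{x(n-3n_0)}{3n_0+1}+7p\rho\Big]\le\frac{w_z}2\le\frac{w_y}2.\tag{21}
$$

*Step 4: Slots of index above $t_0$.* Consider any family of slots, and let $G(t)$ be the flow of those of index above $t$. The slots of the family with index above $t_0$ cost at most

$$
t_0G(t_0)+\int_{t_0}^\infty G(t)\,dt.\tag{22}
$$

There are three cases.

*Case 1: $v$ is regular.* Put $o_n=1/x(n)-1$. Lemma 2.iii) gives

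$$
1+o_{n+1}\ge\rho^{-1}\big(1+(1+\beta)o_n\big),
$$

and hence $o_{n+1}\ge1/\omega+(1+\beta)o_n$. By (17), $o_{n_0}\ge1$, that is, $x(n_0)\le1/2$. Lemma 2.iv) now shows that the whole cost of group $v$ is

$$
\Gamma_v\sum_{n\ge1}x(n)\lesssim\Gamma_v\rho\,n_0\lesssim J^*.
$$

For $t\ge s$, put $n=K_v(t)\ge4n_0$. By Lemma 2.iv) and the log-concavity of $\psi$,

$$
x(n-3n_0)\lesssim\rho\Big(\frac{\psi(n_0)}{\psi(n-3n_0)}\Big)^2\le\rho\Big(\frac{\psi(4n_0)}{\psi(n)}\Big)^2\lesssim\rho\Big(\frac st\Big)^2.
$$

By (20), the slots of the other groups have $G(t)\lesssim w_v\rho(\beta+1/n_0)(s/t)^2$. By (22) and (19), those of index above $t_0$ cost $\lesssim J^*$. This completes the proof for Scheme 2.

*Case 2: $v=z$, and $(y,1)$ precedes $(z,4n_0)$.* Let $(y,k)$ be the first slot of $y$ after $(z,4n_0)$. Then $k\ge2$, so $\varphi(y,k)\le5s\le t_0$. Also, $w_yx_y(k)\le\Phi(4n_0)$. By (21),

$$
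x_y(k)\le1/2,\qquad w_yx_y(k)\lesssim w_z\rho\,(p+1/n_0).
$$

Apply Lemma 2.iv) to the regular group $y$. For $t\ge t_0$, the family of all slots has $G(t)\lesssim w_z\rho(p+1/n_0)(s/t)^2$. Since $p\le m\beta$, (22) and (19) bound the cost by a constant times $mJ^*$.

*Case 3: $v=z$, and $(y,1)$ comes after $(z,4n_0)$.* Put $t_1=\varphi(y,1)$, so that $s\le t_1\le2/c_y$. By (3) and (4), every slot $(z,n)$ of index at most $t_1$ satisfies $n^2\le c_z/c_y\le\beta^{-2}$.

In particular $\beta n_0\le1$, and (17) gives $1+\omega\le4n_0$. By Lemma 2.i),

$$
x(k)\le\rho^k\le\rho\,e^{-(k-1)/(4n_0)}\quad\text{for }k\ge1.
$$

So the whole cost of group $z$ is $\lesssim\Gamma_z\rho n_0\lesssim J^*$. For $4n_0\le n\le K_z(t_1)$ we have $\beta n\le1$, and the same bound gives

$$
x(n-3n_0)\lesssim\rho\,(n_0/n)^4\lesssim\rho\,\big(s/\varphi(z,n)\big)^2.
$$

By (21), in this range of $n$,

$$
\Phi(n)\lesssim w_z\rho\Big[\frac1{n_0}\Big(\frac{s}{\varphi(z,n)}\Big)^2+p\Big].\tag{23}
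$$

Let $(z,n)$ be the last slot of $z$ before $(y,1)$. It lies in this range, has index at least $t_1/5$, and satisfies $w_yx_y(1)\le\Phi(n)$. Hence (21) and (23) give

$$
x_y(1)\le1/2,\qquad w_yx_y(1)\lesssim w_z\rho\big[(s/t_1)^2/n_0+p\big].
$$

Now consider the slots of the groups other than $z$. For $s\le t\le t_1$, use (23) with $n=K_z(t)$. For $t\ge t_1$, use Lemma 2.iv) for group $y$ with $k=1$. Together these give, for all $t\ge s$,

$$
G(t)\lesssim w_z\rho\Big[\frac1{n_0}\Big(\frac st\Big)^2+p\min\Big\{1,\Big(\frac{t_1}t\Big)^2\Big\}\Big].
$$

By (22), those of index above $t_0$ cost at most a constant times

$$
\frac{w_z\rho\,s^2}{n_0t_0}+p\,t_1w_z\rho.
$$

The first term is $\lesssim J^*$ by (19). The second is at most $2\tau_zw_z\sigma_z\le2J^*$ by (16).

In each case, adding the cost from Step 2 completes the proof. ∎
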